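\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\lambda}

\begin{document}

\title{Counting the equilibria of a congested intersection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the intersection of $k$ roads in the dynamic congestion model of Chang-Lara and Zapeta-Tzul, when the interaction parameter $\gamma$ exceeds one and the Beckmann functional is not convex. In heavy traffic every stable equilibrium is a traffic light: a single road crosses at each time. We count these equilibria and find a second critical value $\gamma_*$. Below it we obtain an asymptotic formula for their number, and almost all of them charge nearly the same cost to every road, however different the loads are. Above it almost all of them favor some roads over others, even if the loads are equal. For two roads $\gamma_*=\infty$. For $k$ identical roads we compute $\gamma_*$ in closed form, and it is finite if and only if $k\geq4$.
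\end{abstract}
\subjclass{90B20, 91A14, 05A16}
\keywords{Wardrop equilibria, Beckmann problem, phase transition}

\maketitle

\section{Introduction}

We study $k$ queues of agents that have to go through the same intersection in discrete time. Each agent decides when to cross. Waiting costs $\e$ per step, and crossing costs the flow on the agent's own road plus $\gamma$ times the flow on the other roads. For $k=2$ this is the example with which Chang-Lara and Zapeta-Tzul \cite[Section 5.2]{CZ} illustrate non-local interactions in their \textit{dynamic Beckmann problem}. The precise definitions are given in Section \ref{sec:prelim}.

For $0\le\gamma<1$ the Beckmann functional is strictly convex, so there is only one Wardrop equilibrium. For $\gamma>1$, particular equilibria are computed in \cite{CZ} by a descent method, and in them the two roads are seen to take turns almost all the time. Nothing in the model prescribes the order of the turns. We ask how many orders can be sustained by a \textit{stable} equilibrium, meaning a local minimizer of the functional, and how a typical one treats the different roads.

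We answer these questions in heavy traffic, when the total mass $m$ is such that $n:=\sqrt{2m/\e}$ is large. Theorem \ref{thm:lights} shows that the roads take turns at all times in every stable equilibrium, and it characterizes the possible orders. Our main result, Theorem \ref{thm:main}, gives a threshold $\gamma_*\in(1,\infty]$ that separates two regimes. For $1<\gamma<\gamma_*$ the number of stable equilibria is
\[
(\Theta(n)+o(1))\,n^{-(k-1)/2}e^{\Sigma n},
\]
where $\Sigma$ is an explicit constant independent of $\gamma$, and $\Theta$ is an explicit periodic function. Typical equilibria are then \textit{fair}: the agents pay about $\e n$, and the costs of different roads differ only by $O(\e)$. For $\gamma>\gamma_*$ there are exponentially more equilibria, and in almost all of them the costs differ by an amount of order $\e n$. The same threshold decides whether a typical local minimizer is asymptotically a global one, see Corollary \ref{cor:opt}.

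The threshold is defined by an entropy maximization, which is the subject of Section \ref{sec:entropy}, and it is analyzed in Section \ref{sec:examples}. For two roads with arbitrary masses $\gamma_*=\infty$ (Theorem \ref{thm:two}). The same holds for three identical roads. For $k\geq4$ identical roads, Theorem \ref{thm:identical} shows that the symmetry breaks exactly at
\begin{equation}\label{eq:threshold}
\gamma_*=\frac{\log k}{k\log(k-1)-(k-1)\log k},
\end{equation}
which is about $5.88$ for $k=4$. For $k\geq 3$ roads with unequal masses we determine $1-1/\gamma_*$ only up to a factor of three (Theorem \ref{thm:general}).

Here is a heuristic reading of \eqref{eq:threshold}. Suppose that one road pays $\e d$ less than the others. It then sends less mass in each of its turns, so the process lasts about $d/k$ more steps. This multiplies the number of orders by $k^{d/k}$. In exchange, the road cannot use the last $d\gamma/(\gamma-1)$ steps, where its flow would be too small to deter the others. Each of these steps costs a factor $1-1/k$. The two effects balance at \eqref{eq:threshold}. The proof must also exclude an earlier transition, in which several roads separate at once by macroscopic amounts. This follows from a concavity property that appears after a change of variables.

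\subsection{Related work}

The equilibrium notion and its variational formulation are due to Wardrop \cite{W} and to Beckmann, McGuire and Winsten \cite{BMW}. For the relation between local optimizers of a potential and dynamic stability see Sandholm \cite{S}. Spontaneous alternation of conflicting streams is known from simulations of pedestrians \cite{HM}, and it has inspired controls for traffic lights \cite{LH}. For the present model with $\gamma>1$, we know of no results other than the computations in \cite{CZ} and the accompanying analysis of one step of the descent method. The exchange argument in Theorem \ref{thm:lights} is in the spirit of Motzkin and Straus \cite{MS}.

The idea of describing a game through the entropy of its equilibria comes from statistical mechanics. See Berg and Weigt \cite{BW} for random bimatrix games, and De Martino and Marsili \cite{DM} for the minority game. Those works treat random payoffs by the methods of spin glass theory, while our model is deterministic. By typical we always mean typical for the uniform measure, and we make no claim on which equilibrium a given algorithm selects.

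The closest counting result is that of Bridges \cite{B}, on partitions into distinct parts with bounded largest part. For $k=2$, the constant $\Sigma$ and the Fermi--Dirac density in Theorem \ref{thm:two} are the ones found there. As in \cite{B}, we use the method of Fristedt \cite{F} and Romik \cite{R}, which combines a product measure with a local limit theorem. In our problem the sizes of the parts, their number, and the positions available to each road all depend on the equilibrium costs, and these depend on the whole configuration. This feedback produces the transition.

\section{Preliminaries}\label{sec:prelim}

\subsection{The intersection of several roads}

Let $k\geq2$ and $[k]:=\{1,\ldots,k\}$. The road $v\in[k]$ has nodes $a_v,b_v$ and edges $(a_v,a_v),(a_v,b_v)$. A mass $m_v>0$ has to go from $a_v$ to $b_v$ within $T$ steps. The dynamic Beckmann functional is $H^T(i):=\sum_{t=1}^TH(i(t))$, where $\e>0$ and
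\[
H(i):=\sum_v\Big(\frac12i_{a_vb_v}^2+\e\, i_{a_va_v}\Big)+\gamma\sum_{u<v}i_{a_ub_u}i_{a_vb_v}.
\]
In terms of the queues $j_v(t):=i_{a_va_v}(t)$, the constraints are $j_v(0)=m_v$, $j_v(T)=0$, and $i_{a_vb_v}(t)=j_v(t-1)-j_v(t)\geq0$. We set
\[
m:=\sum_vm_v,\qquad n:=\sqrt{2m/\e},\qquad \mu_v:=\frac{m_v}{2m},\qquad \eta:=1-\frac1\gamma,\qquad J:=\log\frac k{k-1}.
\]

\textbf{From now on $\gamma>1$ and $T>\sqrt\gamma\,n$.} Limits are taken as the real number $n$ goes to infinity, with $k$, $\mu$ and $\gamma$ fixed. The constants $c,C>0$ may depend on these data and change from line to line.

For $t\in\{0,\ldots,T-1\}$ let $x_v(t):=\e^{-1}i_{a_vb_v}(t+1)$ and $X(t):=\sum_vx_v(t)$. The constraints become $x\geq0$ and $\sum_tx_v(t)=\mu_vn^2$, and $H^T=\e^2F$ for
\[
F(x):=\sum_t\Big[\sum_v\Big(\frac12x_v(t)^2+tx_v(t)\Big)+\gamma\sum_{u<v}x_u(t)x_v(t)\Big].
\]
In units of $\e$, an agent of the road $v$ who waits $t$ steps pays
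\[
g_v(t):=\frac{\partial F}{\partial x_v(t)}=t+x_v(t)+\gamma\sum_{u\neq v}x_u(t).
\]

\begin{definition}[Stable equilibrium]
A feasible $x$ is an equilibrium with costs $\la\in\R^k$ if $\min\{x_v(t),g_v(t)-\la_v\}=0$ for all $v$ and $t$. It is stable if it is a local minimizer of $F$ over the feasible set. We denote by $\cE_n$ the set of stable equilibria.
\end{definition}

Every local minimizer is an equilibrium, by the Karush--Kuhn--Tucker conditions. We write $\la^*:=\max_v\la_v$, and similarly for other vectors. The \textit{gap} is $\Delta:=\la^*-\min_v\la_v$.

In any equilibrium $\gamma X(t)\geq\la^*-t$. For $\tau:=\min\{\la^*,T\}$ this gives $\gamma n^2/2\geq\sum_t(\tau-t)^+\geq \tau^2/2$. By the assumption on $T$,
\begin{equation}\label{eq:apriori}
\la^*\leq\sqrt\gamma\,n.
\end{equation}

\subsection{Traffic lights}

Let $\omega=(\omega_0,\ldots,\omega_{\ell-1})\in[k]^\ell$ be a word in which each letter $v$ appears $K_v\geq1$ times. We define its costs $\la_v$ by
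\begin{equation}\label{eq:mass}
\sum_{t\,:\,\omega_t=v}(\la_v-t)=\mu_vn^2.
\end{equation}

\begin{definition}[Schedule]
The word $\omega$ is a schedule if $\ell-1<\la^*\leq\ell$ and, for every $t<\ell$,
\begin{equation}\label{eq:deter}
\gamma(\la_{\omega_t}-t)>\la^*-t,\qquad\text{or equivalently}\qquad\la^*-\la_{\omega_t}<\eta(\la^*-t).
\end{equation}
\end{definition}

Adding \eqref{eq:deter} over $t$ shows that schedules also satisfy \eqref{eq:apriori}, so that $\ell\leq T$. Adding \eqref{eq:mass} over $v$, and using $|\la_v-\ell|\leq\Delta+1$, we get $|\ell^2-n^2|\leq C(\Delta+1)\ell$. Hence
\begin{equation}\label{eq:length}
|\ell-n|\leq C(\Delta+1).
\end{equation}

\begin{theorem}\label{thm:lights}
For $n$ large, a bijection from the set of schedules onto $\cE_n$ is given by $x_v(t):=\la_v-t$ if $t<\ell$ and $\omega_t=v$, and $x_v(t):=0$ otherwise. Moreover, every stable equilibrium is a strict local minimizer.
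\end{theorem}

\begin{proof}
If $x$ is an equilibrium and $x+\xi$ is feasible, then
\begin{equation}\label{eq:variation}
F(x+\xi)-F(x)=\sum_t\Big[\sum_v(g_v-\la_v)\xi_v+\frac12\sum_v\xi_v^2+\gamma\sum_{u<v}\xi_u\xi_v\Big](t).
\end{equation}

Let $x$ be stable and fix an integer $r>1/(\gamma-1)$. By \eqref{eq:apriori} we have $x_v\leq\sqrt\gamma\,n$, so for $n$ large each $x_v$ is positive at more than $2r$ times. Assume that $x_v(t)>0$ and $g_u(t)=\la_u$ for some $u\neq v$. Choose $r$ times in $\{x_u>0\}$ and $r$ times in $\{x_v>0\}$, all distinct and different from $t$. Let $\xi_u=-\delta/r$ on the first group, $\xi_v=\delta/r$ on the second, $\xi_u(t)=-\xi_v(t)=\delta$, and $\xi=0$ elsewhere. For small $\delta>0$ this is feasible, and \eqref{eq:variation} equals $(1-\gamma+1/r)\delta^2<0$, a contradiction.

Therefore $x_v(t)>0$ implies $g_u(t)>\la_u$ and $x_u(t)=0$ for all $u\neq v$. This gives $x_v(t)=\la_v-t$, $t<\la^*$, and \eqref{eq:deter} with $\omega_t:=v$. If instead $X(t)=0$, then $t=g_u(t)\geq\la_u$ for all $u$. So the intersection is used exactly at the times $t<\la^*$, and $x$ comes from a unique schedule.

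Conversely, a schedule defines an equilibrium with $g_u(t)>\la_u$ whenever $t<\ell$ and $u\neq\omega_t$. Let $x+\xi$ be feasible with $\xi$ small. If $\omega_t=v$, then $\xi_u(t)\geq0$ for $u\neq v$, and the bracket in \eqref{eq:variation} is at least
\[
\sum_{u\neq v}(g_u-\la_u+\gamma\xi_v)\xi_u+\frac12|\xi(t)|^2\geq\frac12|\xi(t)|^2.
\]
The last bound also holds for $t\geq\ell$, where $\xi(t)\geq0$. Hence $x$ is a strict local minimizer.
\end{proof}

In what follows we identify $\cE_n$ with the finite set of schedules, which is independent of $T$.

\section{The entropy problem}\label{sec:entropy}

We describe a long schedule by the frequencies of its letters, as functions of the rescaled remaining time $s=(\ell-t)/n$. The numbers $L$ and $d_v$ below stand for $\ell/n$ and $(\la^*-\la_v)/n$. We denote by $\mathcal P([k])$ the set of probability vectors, and $h(p):=-\sum_vp_v\log p_v$.

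\begin{definition}[Profile]
A $\gamma$-profile consists of $L>0$, $d\in\R^k$ with $\min_vd_v=0$, and a measurable $p\colon[0,L]\to\mathcal P([k])$ such that for every $v$
\[
p_v(s)=0\ \text{ if }\eta s<d_v,\qquad\int_0^L(s-d_v)p_v(s)\,ds=\mu_v.
\]
It is unfair if $d\neq0$. Its entropy is $S(p):=\int_0^Lh(p(s))\,ds$.
\end{definition}

Where $p_v>0$ we have $s/\gamma\leq s-d_v\leq s$. Since $\sum_v\mu_v=1/2$ and $\mu_v>0$, it follows that $1\leq L\leq\sqrt\gamma$ and $d_v<\eta L$. Also, a $\gamma$-profile remains a profile for any larger value of $\gamma$.

\subsection{The fair profile}

Given $\alpha\in\R^k$, let
\[
Z(s):=\sum_ve^{-\alpha_vs},\qquad q_v(s):=\frac{e^{-\alpha_vs}}{Z(s)}.
\]

\begin{lemma}\label{lem:alpha}
There is a unique $\alpha\in(0,\infty)^k$ such that $Z(1)=1$ and $\int_0^1sq_v(s)\,ds=\mu_v$ for all $v$.
\end{lemma}

\begin{proof}
The integral conditions are the critical equations of $\alpha\mapsto\alpha\cdot\mu+\int_0^1\log Z$. This function is invariant under the addition of multiples of $(1,\ldots,1)$, and strictly convex modulo them. It is coercive on $\{\min_v\alpha_v=0\}$, where it is at least $\alpha\cdot\mu$. So there is exactly one line of critical points, and $Z(1)=1$ selects one point on it, necessarily positive.
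\end{proof}

We fix this $\alpha$ for the rest of the paper, and let
\[
\kappa_v:=\int_0^1q_v,\qquad\Sigma:=2\alpha\cdot\mu.
\]
From $(\log Z)'=-\alpha\cdot q$, $Z(0)=k$ and $Z(1)=1$ we obtain
\begin{equation}\label{eq:sums}
\sum_v\alpha_v\kappa_v=\log k,\qquad\max_{L>0}\int_0^L\log Z=\int_0^1\log Z=\alpha\cdot\mu.
\end{equation}
Let $\operatorname{KL}(p|q):=\sum_vp_v\log(p_v/q_v)\geq0$. Integrating $h(p)=\log Z+s\,\alpha\cdot p-\operatorname{KL}(p|q)$, we find that every profile satisfies
\begin{equation}\label{eq:identity}
S(p)=\Sigma+\sum_v\alpha_vd_v\int_0^Lp_v-\int_0^L\operatorname{KL}(p|q)+\int_1^L\log Z.
\end{equation}
The last two terms are non-positive. In particular $\Sigma$ is the largest entropy of a profile with $d=0$, and it is attained by $L=1$ and $p=q$.

\begin{definition}[Critical interaction]
We let $\gamma_*$ be the infimum of the $\gamma>1$ for which there is an unfair $\gamma$-profile with $S(p)\geq\Sigma$, and $\gamma_*:=\infty$ if there is none.
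\end{definition}

\begin{lemma}\label{lem:local}
If $\gamma<\gamma_*$, then $\eta\alpha_v\kappa_v<J$ for every $v$.
\end{lemma}

\begin{proof}
Otherwise, after increasing $\gamma$ slightly, we have $\gamma<\gamma_*$ and $\eta\alpha_u\kappa_u>J$ for some $u$. For small $\delta>0$ let $d_u=\eta\delta$, and $d_v=0$ for $v\neq u$. On $[0,\delta)$ let $p$ be $q$ conditioned on $[k]\setminus\{u\}$. On $[\delta,L]$ let $p=q+\zeta$, for a constant vector $\zeta$ with zero sum.

The $k$ integral constraints are smooth in $(\delta,\zeta,L)$ and hold at $(0,0,1)$. Their differential in $(\zeta,L)$ at this point is $(\dot\zeta,\dot L)\mapsto\dot\zeta/2+\dot Lq(1)$, which is invertible. The implicit function theorem gives an unfair profile with $|\zeta|+|L-1|=O(\delta)$. For it, $\operatorname{KL}(p|q)$ equals $-\log(1-q_u)=J+O(\delta)$ on $[0,\delta)$, and $O(\delta^2)$ elsewhere. By \eqref{eq:identity},
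\[
S(p)=\Sigma+(\eta\alpha_u\kappa_u-J)\delta+O(\delta^2)>\Sigma,
\]
which contradicts $\gamma<\gamma_*$.
\end{proof}

\subsection{From equilibria to profiles}

\begin{lemma}\label{lem:upper}
Let $I\subseteq[0,\infty)$ be closed, and assume that $\mathcal F_n:=\{\omega\in\cE_n\ |\ \Delta/n\in I\}$ is non-empty for arbitrarily large $n$. Then there is a $\gamma$-profile with $d^*\in I$ and
\[
\limsup_{n\to\infty}\frac1n\log\#\mathcal F_n\leq S(p).
\]
\end{lemma}

\begin{proof}
We work along a sequence that realizes the upper limit. By \eqref{eq:apriori}, at the expense of a factor $O(n^k)$ we may keep only a subset $\mathcal F_n'$ on which all the integers $\lceil\la_v\rceil$, and hence $\ell$, are constant. Along a subsequence, $\ell/n\to L$ and $(\ell-\lceil\la_v\rceil)/n\to d_v$. Then $\min_vd_v=0$ and $d^*\in I$.

Take $\omega$ uniformly in $\mathcal F_n'$. Let $p^n(s)$ be the law of $\omega_t$ when $\ell-t-1<ns\leq\ell-t$, and $p^n(s):=0$ when $ns>\ell$. By the subadditivity of the entropy, $\log\#\mathcal F_n'\leq n\int h(p^n)$. Let $p$ be a weak-$*$ limit of a further subsequence of $p^n$. The averages of \eqref{eq:mass} converge to the integral constraints, and \eqref{eq:deter} gives $p_v=0$ almost everywhere on $\{\eta s<d_v\}$. Finally, $\limsup\int h(p^n)\leq S(p)$ because $h$ is concave and continuous on $[0,1]^k$.
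\end{proof}

\subsection{From profiles to equilibria}

A word sampled from a profile is in general not a schedule, since its length does not match its costs. We fix this by stopping the sampling early, and then giving each turn to the road that currently pays the most.

\begin{lemma}\label{lem:lower}
Let $1<\gamma_0<\gamma$, and let $(L,d,p)$ be an unfair $\gamma_0$-profile. Then the stable equilibria for $\gamma$ satisfy
\[
\liminf_{n\to\infty}\frac1n\log\#\cE_n>S(p).
\]
\end{lemma}

\begin{proof}
Fix $\gamma_1\in(\gamma_0,\gamma)$, let $\eta_i:=1-1/\gamma_i$, and choose $u$ with $d_u>0$. Notice that $p_u=0$ on $I:=[d_u/\eta_1,d_u/\eta_0)\subseteq[0,L]$. For small $\theta>0$ let $\tilde p:=(1-\theta)p+\theta\mathbf 1_u$ on $I$, and $\tilde p:=p$ elsewhere. Then $\tilde p_v(s)=0$ if $\eta_1s<d_v$, and $h(\tilde p)\geq h(p)+\theta\log\frac1{k\theta}$ on $I$. Let $\delta:=\theta\sqrt{\log(1/\theta)}$, so that
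\[
\delta^2\ll\theta\ll\delta\ll\theta\log(1/\theta)\qquad\text{as }\theta\to0.
\]
In particular $\int_\delta^Lh(\tilde p)>S(p)$ for $\theta$ small. Below, the implicit constants are independent of $\theta$, and $n$ is large depending on $\theta$.

\textbf{Step 1: Sampling.} For $t<\ell_0:=\lfloor(L-\delta)n\rfloor$ take independent letters $\omega_t$, with law given by the average of $\tilde p$ over $[L-\frac{t+1}n,L-\frac tn]$. By concavity their entropies add up to at least $n\int_\delta^Lh(\tilde p)-O(1)$. By Chebyshev's inequality, with probability tending to one the sampled word has probability at most $\exp(-n\int_\delta^Lh(\tilde p)+o(n))$, and for every $v$
\[
K_v\geq cn,\qquad\sum_{t\,:\,\omega_t=v}\big(n(L-d_v)-t\big)=\big(\mu_v+O(\theta+\delta^2)\big)n^2.
\]
Comparing with \eqref{eq:mass}, we obtain at least $\exp(n\int_\delta^Lh(\tilde p)-o(n))$ words of positive probability with $K_v\geq cn$ and
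\begin{equation}\label{eq:costs}
\la_v=n\big(L-d_v+O(\theta)\big).
\end{equation}
It suffices to extend each one of them to a schedule.

\textbf{Step 2: Completion.} While the current length $t$ is smaller than $\la^*$, append a letter $v$ with $\la_v=\la^*$. By \eqref{eq:mass}, the only cost that changes is $\la_v$, and its new value satisfies
\begin{equation}\label{eq:update}
\la_v'-t=\frac{K_v}{K_v+1}(\la_v-t).
\end{equation}
Initially $\la^*-\ell_0=n(\delta+O(\theta))>0$, and costs never increase. So the procedure makes at least one and at most $O(\delta n)$ steps. Each step lowers a cost by $O(\delta)$, hence \eqref{eq:costs} still holds at the end. The final word has $\la^*\leq\ell$ by the stopping rule, and $\la^*>\ell-1$ by \eqref{eq:update}.

It remains to check \eqref{eq:deter} for the final costs. Let $t<\ell_0$, $v=\omega_t$ and $s=L-t/n\geq\delta$. Since the word had positive probability, $d_v\leq\eta_1s$. By \eqref{eq:costs},
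\[
\gamma(\la_v-t)-(\la^*-t)\geq n\big((\gamma/\gamma_1-1)s-O(\theta)\big)>0.
\]
Now let $t$ be the last time at which a given letter $v$ was appended. Just before that step its cost was the largest one, so it was at least the final value of $\la^*$. Then \eqref{eq:update} and $\gamma K_v/(K_v+1)>1$ give \eqref{eq:deter} at $t$. The second form of \eqref{eq:deter} shows that it also holds at the earlier occurrences of $v$.
\end{proof}

\section{The number of equilibria}\label{sec:count}

We first construct the periodic factor. For $y\in\R^k$ and an integer $r\geq0$, let
\[
A_r(y):=\{v\in[k]\ |\ y^*-y_v<\eta(r+y^*)\},\qquad\Gamma(y):=\mathbf 1_{(0,1]}(y^*)\prod_{r\geq0}\frac{\#A_r(y)}k.
\]
Let $Q$ be the positive definite matrix with entries $\int_0^1s^2(\delta_{uv}q_u-q_uq_v)\,ds$, for $u,v<k$. Writing $z/\kappa:=(z_v/\kappa_v)_v$, we define
\begin{equation}\label{eq:theta}
\Theta(n):=\sqrt{\frac k{\det(2\pi Q)}}\ \sum_{\ell\in\Z}\int_{\{z_1+\cdots+z_k=n-\ell+\frac12\}}e^{-\alpha\cdot z}\,\Gamma(z/\kappa)\,dz_1\cdots dz_{k-1}.
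\end{equation}

\begin{lemma}\label{lem:theta}
If $\gamma<\gamma_*$, the integrand in \eqref{eq:theta} is at most $Ce^{-c|z|}$, and $\Theta$ is finite, positive, continuous and $1$-periodic.
\end{lemma}

\begin{proof}
By Bernoulli's inequality $\#A_r/k\leq e^{-J(k-\#A_r)}$, so $\Gamma(y)\leq C\exp(-\frac J\eta\sum_v|y_v|)$. The bound follows from Lemma \ref{lem:local}. The discontinuities of $\Gamma$ lie on the hyperplanes $y_u\in\{0,1\}$ and $y_u/\gamma-y_v=\eta r$, with $u\neq v$. None of them is parallel to $\{\kappa\cdot y=0\}$, so $\Theta$ is continuous by dominated convergence. It is positive because $\Gamma>0$ on $\{0<y^*\leq1\}$, and periodic by construction.
\end{proof}

We can now state the main result. Here $\PP$ denotes the uniform probability on $\cE_n$.

\begin{theorem}\label{thm:main}
The following holds for any $k\geq2$ and any masses.
\begin{enumerate}
\item If $1<\gamma<\gamma_*$, then
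\[
\#\cE_n=(\Theta(n)+o(1))\,n^{-(k-1)/2}e^{\Sigma n}.
\]
Moreover, for $n$ large we have $\PP(\Delta\geq D)\leq Ce^{-cD}$ for all $D\geq0$, and the queues have a limit shape:
\[
\max_{v,t}\Big|\frac{j_v(t)}{2m}-\int_0^{(1-t/n)^+}sq_v(s)\,ds\Big|\to0\quad\text{in probability}.
\]
\item If $\gamma>\gamma_*$, then for $n$ large $\#\cE_n\geq e^{(\Sigma+c)n}$ and $\PP(\Delta\leq cn)\leq e^{-cn}$.
\end{enumerate}
\end{theorem}

\subsection{An auxiliary measure}

It is convenient to read the words backwards. Given $\omega\in[k]^\ell$ let $w_r:=\omega_{\ell-1-r}$, and
\[
W_v:=\sum_{r\,:\,w_r=v}r,\qquad z_v:=\mu_vn-\frac{W_v}n,\qquad y_v:=\la_v-(\ell-1)=\frac{nz_v}{K_v}.
\]
A word that contains every letter is a schedule if and only if
\begin{equation}\label{eq:reversed}
0<y^*\leq1\qquad\text{and}\qquad w_r\in A_r(y)\ \text{ for all }r<\ell.
\end{equation}

Let $\PP_\ell$ be the measure on $[k]^\ell$ under which the $w_r$ are independent with laws $q(r/n)$. Each word has probability $e^{-\alpha\cdot W/n}/\prod_{r<\ell}Z(r/n)$. Hence, for any $\mathcal A\subseteq[k]^\ell$,
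\begin{equation}\label{eq:tilt}
\#\mathcal A=B_\ell\,e^{\Sigma n}\,\EE_\ell\big(e^{-\alpha\cdot z}\mathbf 1_{\mathcal A}\big),\qquad B_\ell:=e^{-n\alpha\cdot\mu}\prod_{r<\ell}Z(r/n).
\end{equation}
Since $\log Z$ is decreasing, \eqref{eq:sums} gives $B_\ell\leq k$. If $\ell-n$ is bounded, the trapezoidal rule and the identity $\sum_vW_v=\ell(\ell-1)/2$ give
\begin{equation}\label{eq:bounded}
B_\ell=\sqrt k+o(1),\qquad\sum_vz_v=n-\ell+\frac12+o(1).
\end{equation}

We also need a local limit theorem, whose proof is postponed to the appendix.

\begin{lemma}\label{lem:llt}
Let $n/2\leq\ell\leq2n$, $r_0\leq\ell/2$ and $b\in\Z^{k-1}$. Under $\PP_\ell$, conditioned on any values of $w_0,\ldots,w_{r_0-1}$, the probability that $(W_1,\ldots,W_{k-1})=b$ is at most $Cn^{-3(k-1)/2}$. It equals
\[
(1+o(1))\det(2\pi Q)^{-1/2}\,n^{-3(k-1)/2}
\]
uniformly when $r_0$, $\ell-n$ and the numbers $b_v/n-\mu_vn$ stay bounded.
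\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume first that $\gamma>\gamma_*$. There is an unfair $\gamma_0$-profile with $\gamma_0<\gamma$ and $S(p)\geq\Sigma$, so Lemma \ref{lem:lower} gives $\#\cE_n\geq e^{(\Sigma+c)n}$. By Lemma \ref{lem:upper} and \eqref{eq:identity}, at most $e^{(\Sigma+C\rho+o(1))n}$ schedules have $\Delta\leq\rho n$. Taking $\rho>0$ small proves (2).

Assume from now on that $\gamma<\gamma_*$, and let $\mathcal N:=n^{-(k-1)/2}e^{\Sigma n}$.

\textbf{Step 1: Large gaps.} We claim that for $n$ large and all $D\geq0$
\begin{equation}\label{eq:tail}
\#\{\omega\in\cE_n\ |\ \Delta\geq D\}\leq Ce^{-cD}\mathcal N.
\end{equation}
Since $\Delta\leq\sqrt\gamma\,n$, we may discard any family of at most $e^{(\Sigma-c)n}$ schedules. For each $\rho>0$, those with $\Delta\geq\rho n$ form such a family, by Lemma \ref{lem:upper} and the definition of $\gamma_*$.

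By Lemma \ref{lem:local} there is $\zeta>0$ with $\eta\alpha_v(\kappa_v+\zeta)<J-\zeta$ for all $v$. If $\Delta\leq\rho n$, then $|\ell-n|$ and $|z|$ are at most $C\rho n$, by \eqref{eq:length} and $|y_v|\leq\Delta+1$. For $\rho$ small and such $\ell$, Hoeffding's inequality gives $\PP_\ell(K_v>(\kappa_v+\zeta)n)\leq e^{-c\zeta^2n}$. By \eqref{eq:tilt}, if $\rho$ is small compared with $\zeta^2$ we may also discard the schedules with $K_v>(\kappa_v+\zeta)n$ for some $v$. We further take $\rho$ so small that $n/2\leq\ell\leq2n$, $\rho/\eta\leq1/4$, and $1-q_v\leq e^{-(J-\zeta)}$ on $[0,\rho/\eta]$ for all $v$.

We classify the remaining schedules by $\ell$ and by the integers $D_v:=\lfloor y^*-y_v\rfloor$. In a given class $-(D_v+1)<y_v\leq1$, so
\[
e^{-\alpha\cdot z}\leq C\exp\Big(\sum_v\alpha_v(\kappa_v+\zeta)D_v\Big).
\]
By \eqref{eq:reversed}, $w_r\neq v$ whenever $r<\lfloor D_v/\eta\rfloor$. Since $1-\sum_{v\in V}q_v\leq\prod_{v\in V}(1-q_v)$ for any $V\subseteq[k]$, these restrictions have $\PP_\ell$-probability at most
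\[
C\exp\Big(-\frac{J-\zeta}\eta\sum_vD_v\Big).
\]
They involve only letters with $r<\lfloor\ell/2\rfloor$. In addition $|W_v-\mu_vn^2|\leq(D^*+1)\ell$ for all $v$. By Lemma \ref{lem:llt}, this has conditional probability at most $C(D^*+1)^{k-1}n^{-(k-1)/2}$ given those letters. By \eqref{eq:tilt} and the choice of $\zeta$, the class has at most $Ce^{-cD^*}\mathcal N$ elements. By \eqref{eq:length} there are $O((D^*+1)^k)$ classes with a given $D^*$, and \eqref{eq:tail} follows.

\textbf{Step 2: Bounded gaps.} Fix $D>0$, and let us count the schedules with $\Delta\leq D$. For them $\ell-n$, $y$ and $z$ are bounded, and $A_r(y)=[k]$ for $r\geq r_0:=\lceil D/\eta\rceil$. It is enough to treat one $\ell=\ell(n)$ at a time, along sequences for which $n-\ell+\frac12$ converges to some $\tau$.

Fix $w_0,\ldots,w_{r_0-1}$, whose probability tends to $k^{-r_0}$. The conditions \eqref{eq:reversed} and $\Delta\leq D$ say that $y$ belongs to a fixed bounded set $U$. Its boundary is contained in finitely many hyperplanes, none of them parallel to $\{\kappa\cdot y=0\}$. Outside an event of probability $O(e^{-c\sqrt n})$ we have $|K_v/n-\kappa_v|\leq n^{-1/4}$ for all $v$, so that $y_v=(1+o(1))z_v/\kappa_v$.

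The vector $(z_1,\ldots,z_{k-1})$ takes values in a translate of $n^{-1}\Z^{k-1}$, and it determines $z_k$ up to $o(1)$ by \eqref{eq:bounded}. We use Lemma \ref{lem:llt} at each lattice point, and compare with the Riemann sums over inner and outer approximations of $U$. This shows that the conditional expectation of $e^{-\alpha\cdot z}\mathbf 1_U(y)$ is
\[
\frac{n^{-(k-1)/2}}{\sqrt{\det(2\pi Q)}}\Big(\int_{\{z_1+\cdots+z_k=\tau\}}e^{-\alpha\cdot z}\mathbf 1_U(z/\kappa)\,dz_1\cdots dz_{k-1}+o(1)\Big).
\]
The average of $\mathbf 1_U(y)$ over the $k^{r_0}$ choices of initial letters equals $\Gamma(y)$ if $y^*-\min_vy_v\leq D$, and zero otherwise. Let $\Theta_D$ be defined as in \eqref{eq:theta} with this truncation of $\Gamma$. It is continuous, by the proof of Lemma \ref{lem:theta}. By \eqref{eq:tilt} and \eqref{eq:bounded},
\[
\#\{\omega\in\cE_n\ |\ \Delta\leq D\}=(\Theta_D(n)+o(1))\mathcal N.
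\]
By Lemma \ref{lem:theta}, $\Theta_D\to\Theta$ uniformly as $D\to\infty$. Together with \eqref{eq:tail} this proves the asymptotic formula. Since $\min\Theta>0$, it also proves the bound on $\PP(\Delta\geq D)$.

\textbf{Step 3: The limit shape.} If $\Delta\leq D$, then
\[
\frac{j_v(t)}{2m}=\frac1{n^2}\sum_{r<\ell-t,\ w_r=v}r+O\Big(\frac1n\Big).
\]
By Hoeffding's inequality, outside an event of $\PP_\ell$-probability $O(ne^{-c\sqrt n})$, the right-hand side is within $n^{-1/4}$ of $\int_0^{(1-t/n)^+}sq_v(s)\,ds$ for all $v$ and $t$. By \eqref{eq:tilt}, the number of exceptional schedules with $\Delta\leq D$ is $o(\mathcal N)$. We conclude by letting $D\to\infty$ and using \eqref{eq:tail}.
\end{proof}

\subsection{Local and global minimizers}

\begin{corollary}\label{cor:opt}
If $1<\gamma<\gamma_*$, the average of $F/\min F$ over $\cE_n$ is $1+O(n^{-2})$. If $\gamma>\gamma_*$, then $\PP(F\leq(1+c)\min F)\leq e^{-cn}$ for $n$ large.
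\end{corollary}

\begin{proof}
Using $\sum_tX(t)=n^2/2$, for any feasible $x$ we can write
\[
F(x)=F_0+\sum_tE(t)+(\gamma-1)\sum_t\sum_{u<v}x_u(t)x_v(t),
\]
where $F_0:=\frac12n^3-\frac12\sum_t((n-t)^+)^2\sim n^3/3$ and
\[
E(t):=\frac12\big(X(t)-(n-t)^+\big)^2+(t-n)^+X(t)\geq0.
\]
Hence $\min F\geq F_0$. For a schedule the interaction term vanishes, and \eqref{eq:length} gives $\sum_tE(t)\leq C(\Delta+1)^2n$. The first claim now follows from Theorem \ref{thm:main}.

We will see in the next section that $\gamma_*>1$. Schedules for an interaction in $(1,\gamma_*)$ are feasible for every $\gamma$, with the same value of $F$, so $\min F=F_0+O(n)$ in all cases. If $\Delta\geq\rho n$, then $|\la_v-n|\geq\rho n/2$ for some $v$. When $\omega_t=v$ we have $E(t)=\frac12(\la_v-n)^2$ if $t\leq n$, and $E(t)\geq\frac12|\la_v-n|X(t)$ if $t>n$. In both cases $E(t)\geq cnX(t)$, by \eqref{eq:apriori}. Thus $F\geq F_0+c\mu_vn^3$, and the second claim follows from Theorem \ref{thm:main}.
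\end{proof}

\section{Analysis of some intersections}\label{sec:examples}

Lemma \ref{lem:local} bounds $\gamma_*$ from above. For the lower bounds we use that, for any profile and any $s$, Jensen's inequality gives
\[
h(p(s))-\sum_v\alpha_v(s-d_v)p_v(s)\leq\log\sum_{v\,:\,d_v\leq\eta s}e^{-\alpha_v(s-d_v)}.
\]
Let $\Phi(L,d)$ be the integral of the right-hand side over $[0,L]$. Then $S(p)\leq\alpha\cdot\mu+\Phi(L,d)$, and $\Phi(1,0)=\alpha\cdot\mu$ by \eqref{eq:sums}. Therefore $\gamma\leq\gamma_*$ as soon as
\begin{equation}\label{eq:criterion}
\Phi(L,d)<\Phi(1,0)\quad\text{for every unfair $\gamma$-profile.}
\end{equation}

\subsection{Two roads}

This is the intersection considered in \cite{CZ}.

\begin{theorem}\label{thm:two}
If $k=2$, then $\gamma_*=\infty$. The first part of Theorem \ref{thm:main} holds for every $\gamma>1$, with
\[
q_1(s)=\frac1{1+e^{\beta s}},\qquad\Sigma=\frac{m_1}m\log(1+e^\beta)+\frac{m_2}m\log(1+e^{-\beta}),
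\]
where $\beta\in\R$ is determined by $\int_0^12s(1+e^{\beta s})^{-1}ds=m_1/m$.
\end{theorem}

\begin{proof}
The formulas are Lemma \ref{lem:alpha} written in terms of $\beta=\alpha_1-\alpha_2$. To check \eqref{eq:criterion} we may assume that $d_1=0$ and $d_2=\eta\sigma$, with $0<\sigma<L$. The integrand of $\Phi$ equals $-\alpha_1s<0$ on $(0,\sigma)$. On $[\sigma,L]$ it is at most $\log Z(s-\sigma)$, because $d_1,d_2\leq\sigma$. Then \eqref{eq:sums} gives $\Phi(L,d)<\int_0^{L-\sigma}\log Z\leq\Phi(1,0)$.
\end{proof}

\subsection{Identical roads}

If $m_1=\cdots=m_k$, then $q_v=\kappa_v=1/k$ and $\alpha_v=\Sigma=\log k$. Below the threshold, the number of stable equilibria is thus of order $n^{-(k-1)/2}k^n$.

\begin{theorem}\label{thm:identical}
Let $m_1=\cdots=m_k$. Then $\gamma_*=\infty$ for $k\leq3$, and $\gamma_*$ is given by \eqref{eq:threshold} for $k\geq4$.
\end{theorem}

\begin{proof}
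Let $a:=\log k$. The quantity $kJ$ decreases with $k$, and $kJ>a$ for $k\leq3$, while $kJ<a$ for $k\geq4$. In the latter case \eqref{eq:threshold} is the solution of $\eta a=kJ$. By Lemma \ref{lem:local}, $\gamma<\gamma_*$ implies $\eta a<kJ$. So it suffices to prove \eqref{eq:criterion} when $\eta a\leq kJ$.

Order the roads so that $0=d_1\leq\cdots\leq d_k$, and let
\[
Y_v:=\sum_{u\leq v}e^{ad_u},\qquad\xi_v:=\log\frac{Y_v}{Y_{v-1}}\quad(2\leq v\leq k),\qquad\Lambda:=\sum_{v\geq2}\xi_v=\log Y_k.
\]
The ordering implies $\xi_v\geq\xi_v^0:=\log\frac v{v-1}$, and $\xi=\xi^0$ only if $d=0$. The integrand of $\Phi$ is $-as$ plus a step function that starts at zero and jumps by $\xi_v$ at $d_v/\eta<L$. Hence
\[
a\Phi(L,d)=-\frac{(aL)^2}2+aL\Lambda-\frac1\eta\sum_{v\geq2}ad_v\xi_v\leq\frac{\Lambda^2}2-\frac1\eta\sum_{v\geq2}ad_v\xi_v,
\]
with equality at $(L,d)=(1,0)$. We now express $d$ in terms of the jumps:
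\[
ad_v=\log(Y_v-Y_{v-1})=\frac{\log Y_v+\log Y_{v-1}}2+\log\Big(2\sinh\frac{\xi_v}2\Big).
\]
After multiplying by $\xi_v=\log Y_v-\log Y_{v-1}$ and adding over $v$, the first term telescopes to $\Lambda^2/2$. With $f(x):=x\log(2\sinh(x/2))$ we arrive at
\[
\eta a\,\Phi(L,d)\leq\Psi(\xi):=-\frac{1-\eta}2\Big(\sum_{v\geq2}\xi_v\Big)^2-\sum_{v\geq2}f(\xi_v),\qquad\eta a\,\Phi(1,0)=\Psi(\xi^0).
\]

The function $\Psi$ is strictly concave, because for $x>0$
\[
f'(x)=\log\Big(2\sinh\frac x2\Big)+\frac x2\coth\frac x2,\qquad f''(x)=\frac{2\sinh x-x}{4\sinh^2(x/2)}>0.
\]
From $2\sinh(J/2)=(k(k-1))^{-1/2}$ and $\coth(J/2)=2k-1$ we get $f'(J)=kJ-a$. Since $\xi_v^0\geq J$,
\[
\partial_v\Psi(\xi^0)=-(1-\eta)a-f'(\xi_v^0)\leq\eta a-kJ\leq0.
\]
If $d\neq0$, then $\xi-\xi^0$ is non-negative and non-zero. Strict concavity gives $\Psi(\xi)<\Psi(\xi^0)$, and \eqref{eq:criterion} follows.
\end{proof}

\subsection{Arbitrary masses}

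\begin{theorem}\label{thm:general}
Let $k\geq3$ and $\bar\eta:=J/\max_v(\alpha_v\kappa_v)$. Then
\[
\frac{\bar\eta}3\leq1-\frac1{\gamma_*}\leq\bar\eta.
\]
\end{theorem}

\begin{proof}
The upper bound is Lemma \ref{lem:local}. We prove \eqref{eq:criterion} for $\eta\leq\bar\eta/3$. Let $U_v(s):=\int_s^Lq_v$. From $\log x\leq x-1$,
\[
\Phi(L,d)-\int_0^L\log Z=\int_0^L\log\sum_{v\,:\,d_v\leq\eta s}e^{\alpha_vd_v}q_v(s)\,ds\leq\sum_v\Big(e^{\alpha_vd_v}U_v(d_v/\eta)-U_v(0)\Big).
\]
Each $q_v$ is log-concave, so $U_v(s)/q_v(s)=\int_0^{L-s}q_v(s+r)/q_v(s)\,dr$ is non-increasing. As $q_v(0)=1/k$, this implies $U_v(s)\leq U_v(0)e^{-s/(kU_v(0))}$. In view of \eqref{eq:sums}, it is then enough to show that $k\eta\alpha_vU_v(0)<1$ for every $v$.

The function $\log(kq_v)$ is concave and vanishes at the origin, and $L\geq1$. Hence $kq_v(Ls)\leq(kq_v(s))^L\leq k^Lq_v(s)$, which gives $U_v(0)\leq Lk^{L-1}\kappa_v$. By hypothesis $k\eta\alpha_v\kappa_v\leq kJ/3\leq\log\frac32<0.41$. Averaging over $v$ and using \eqref{eq:sums}, we get $\eta\log k<0.41$ and $\eta<0.38$. Then $L\leq(1-\eta)^{-1/2}\leq1+\eta$, and
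\[
k\eta\alpha_vU_v(0)\leq0.41\cdot1.38\cdot e^{0.41}<1.\qedhere
\]
\end{proof}

\begin{remark}
Three roads with unequal masses can have a finite threshold. Every $\alpha$ with $Z(1)=1$ corresponds to some masses. If $\alpha_2=\alpha_3\to\infty$, then $\alpha_1\to0$, and \eqref{eq:sums} gives $\alpha_2\kappa_2\to\frac12\log3>J$. Theorems \ref{thm:two} and \ref{thm:identical} suggest that $1-1/\gamma_*=\min\{1,\bar\eta\}$ for all masses. We have not proved this.
\end{remark}

\section{Appendix}

The following argument is the usual one for weighted sums of independent variables, as in \cite{R,B}.

\begin{proof}[Proof of Lemma \ref{lem:llt}]
For $\theta\in[-\pi,\pi]^{k-1}$ and $\theta_k:=0$, let $\varphi_r(\theta):=\sum_vq_v(r/n)e^{ir\theta_v}$. The functions $q_v$ are bounded away from zero on $[0,2]$, so
\[
|\varphi_r(\theta)|^2=1-\sum_{u,v}(q_uq_v)(r/n)\big(1-\cos r(\theta_u-\theta_v)\big)\leq\exp\Big(-c\sum_{v<k}(1-\cos r\theta_v)\Big).
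\]
Over any $R\geq2$ consecutive values of $r$, the standard bound for the Dirichlet kernel gives
\[
\sum_r(1-\cos r\theta_v)\geq R-\Big|\frac{\sin(R\theta_v/2)}{\sin(\theta_v/2)}\Big|\geq c\min\{R^3\theta_v^2,R\}.
\]
We apply this to $r_0\leq r<\ell$. Let $\psi_n$ be the conditional characteristic function of $n^{-3/2}\big((W_v)_{v<k}-b\big)$. On the cube $\mathcal C_n:=[-\pi n^{3/2},\pi n^{3/2}]^{k-1}$ we obtain
\[
|\psi_n(\xi)|\leq\prod_{v<k}\exp\big(-c\min\{\xi_v^2,|\xi_v|^{2/3}\}\big),
\]
and the right-hand side is integrable over $\R^{k-1}$. By Fourier inversion, the probability in the statement equals $(2\pi n^{3/2})^{-(k-1)}\int_{\mathcal C_n}\psi_n$. This proves the upper bound.

Under the additional assumptions, $(W_v)_{v<k}$ has conditional mean $b+O(n)$ and covariance $n^3(Q+o(1))$. It is a sum of independent vectors of size $O(n)$. The Lindeberg central limit theorem gives $\psi_n(\xi)\to e^{-\xi\cdot Q\xi/2}$ along any sequence satisfying these assumptions, and we conclude by dominated convergence.
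\end{proof}

\end{document}
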